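# Tight Linear Rates for Decomposition-Invariant Away-Step Frank-Wolfe with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bashiri and Zhang (2017) proved that decomposition-invariant away-step Frank-Wolfe with line search (AFW-2) converges linearly, at the price of a dimension factor for drop steps. They left open whether this price is paid repeatedly, and whether line search can match pre-defined steps on simplex-like polytopes. We show that the worst case of AFW-2 on such polytopes is $\Theta(\kappa sD^4\log\frac1\epsilon)$ iterations, a factor $D^2$ above the bound for pre-defined steps. Here $\kappa$ is the condition number, $s$ the cardinality of the optimum, and $D$ the diameter. Their general bound is thus attained, and so is their iteration bound for SVMs. On the $k$-simplex, in contrast, we improve their factor $k^2s$ to $k(k+s)$, which is optimal when $\kappa\gtrsim k^2$ and the dimension is at least $k(s+1)$. Each lower bound uses a fixed quadratic and a vertex start. It holds once the parameters exceed absolute constants and the relative accuracy $\epsilon$ is below an inverse polynomial of the dimension.

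## 1 Introduction

Away steps make the Frank-Wolfe (FW) algorithm [2] converge linearly for smooth, strongly convex objectives on polytopes [3–5]. The away vertex can come from a stored decomposition of the iterate [5], or from the smallest face that contains the iterate [3]. Garber and Meshi [6] showed that the second, decomposition-invariant choice gives sparsity-dependent rates on simplex-like polytopes (SLPs).

Bashiri and Zhang [1] analyzed two away-step methods of this kind. AFW-1 uses pre-defined steps and needs $O(\kappa sD^2\log\frac1\epsilon)$ iterations on SLPs. AFW-2 uses line search and needs $O(n\kappa H_sD^2\log\frac1\epsilon)$ iterations on any polytope in $\mathbb R^n$. The geometric constant $H_s$ equals $s$ on SLPs.

The factor $n$ allows for $n$ drop steps after every productive step. Example 5 of [1] exhibits one such burst from a non-vertex start, and the authors point out that a single burst does not establish a recurring cost. A dimension factor also appears in the later analysis of in-face methods [7]. Garber [8] recently avoided it with a different algorithm, which leaves the question about AFW-2 open. Sparsity-based lower bounds [9, 10] control only the first $O(n)$ iterations and do not determine a linear rate.

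| Domain | AFW-1 [1] | AFW-2 [1] | Worst case of AFW-2 |
|---|---|---|---|
| Worst SLP of diameter $D$ | $D^2s$ | $nD^2s$ | $\Theta(D^4s)$ |
| $[0,1]^n$ | $ns$ | $n^2s$ | $\Theta(n^2)$ |
| $\mathcal P_k=\{x\in[0,1]^n:\mathbf 1^\top x=k\}$ | $ks$ | $k^2s$ | $\Theta(k(k+s))$ † |
| Reduced-hull SVM | $(\#\mathrm{SV})^2$ | $(\#\mathrm{SV})^3$ | $\Theta((\#\mathrm{SV})^3)$ |

Table 1: Iteration counts divided by $\kappa\log\frac1\epsilon$, for parameters above absolute constants and small $\epsilon$. †The upper bound always holds. The lower bound $k^2$ needs $n\ge2k$. The lower bound $ks$ needs $n\ge k(s+1)$ and $\kappa\gtrsim k^2$.

We determine how far the analysis of AFW-2 can be improved (Table 1). First, we construct a quadratic on which AFW-2 alternates forever between three FW steps of minimal progress and $\Omega(D^2)$ drop steps (§3.1–3.3). All four factors of $n\kappa H_sD^2$ occur together. For $s=\Theta(n)$, AFW-2 is then $\Omega(n)$ times slower than both AFW-1 and the active-set method of [5].

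Second, we show that these factors cannot all occur together on $\mathcal P_k$ (§3.4). The proof compares consecutive FW steps, instead of bounding each step separately.

Finally, this improvement fails on $\mathcal P_k\times\mathcal P_k$, the domain of the SVM formulation in [1]. The cubic iteration bound given there is tight (§4).

## 2 Preliminaries and Algorithms

We minimize $f$ over a polytope $\mathcal P\subset\mathbb R^n$ of Euclidean diameter $D$. The function $f$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient on $\mathbb R^n$, and $\kappa=\beta/\alpha$. The *cardinality* of the minimizer $x^*$ is the least number of vertices whose convex hull contains it. Let $h_t=f(x_t)-f(x^*)$, and let $F(x)$ be the smallest face containing $x$.

An SLP has binary vertices and is defined by linear equalities and $x\in[0,1]^n$. We write $\mathcal S_r$ for the probability simplex with coordinates $z_0,\dots,z_r$. Throughout, $C$ is a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants.

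> **Algorithm 1: AFW-2 [1].** Start at a vertex $x_1$. For $t=1,2,\dots$, with $g=\nabla f(x_t)$:
>
> 1. Find vertices $v^+\in\arg\min_{v\in\mathcal P}\langle g,v\rangle$ and $v^-\in\arg\max_{v\in F(x_t)}\langle g,v\rangle$.
> 2. If the *FW slope* $\langle g,x_t-v^+\rangle$ is at least the *away slope* $\langle g,v^--x_t\rangle$, set $d=v^+-x_t$. Otherwise set $d=x_t-v^-$.
> 3. Set $x_{t+1}=x_t+\eta d$, where $\eta\ge0$ minimizes $f$ subject to feasibility.

A step is *clamped* if $\eta$ is the largest feasible value. A clamped away step is a *drop step*. Let $G(x)$ be the sum of the two slopes at $x$.

**Property 1.** *A step with slope $S=-\langle g,d\rangle$ satisfies $S\ge\max\{G(x_t)/2,h_t\}$, and*
$$h_t-h_{t+1}\ge\frac S2\min\Big\{\eta,\frac S{\beta\|d\|^2}\Big\},\qquad h_t-h_{t+1}\ge\frac{\eta S}{2\sqrt\kappa}.\tag{1}$$
*If the step is not clamped, then $\eta\ge S/(\beta\|d\|^2)$.*

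The bound on $S$ follows from the direction rule and convexity. Smoothness gives the first inequality in (1) and the last claim. Strong convexity gives $h_t-h_{t+1}\ge\frac\alpha2\eta^2\|d\|^2$. The second inequality in (1) follows from the first if the minimum is $\eta$, and by taking a geometric mean otherwise.

**Definition 1.** An objective and a starting vertex form a *$T$-slow instance* if, however the oracles break ties,
$$h_t\ge n^{-C}h_1e^{-Ct/T}\quad\text{for all }t.$$

On such an instance, reaching $h_t\le\epsilon h_1$ takes $\Omega(T\log\frac1\epsilon)$ iterations for every $\epsilon\le n^{-2C}$.

## 3 Analysis

### 3.1 A Hard Quadratic

The domain is $\mathcal Z\times[0,1]^{3p}$. The *slow* variable $z\in\mathcal Z$ carries the optimality gap. The *fast* variable $q=(w,y,u)$, with three blocks of length $p$, repeatedly leaves zero and returns to it.

Two FW steps raise $y$ and $u$ to nearly equal heights. An away step then removes $u$ and leaves every $y_i$ barely positive. As $w$ descends, the derivatives of the $y_i$ turn positive a few at a time, and each batch forces a separate drop step.

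Fix a small absolute constant $\theta>0$. The constants hidden in the proofs of Lemmas 1 and 2 do not depend on $\theta$. Choose
$$p\ge1/\theta\text{ even},\qquad \mu\in\{\theta/p,\ \theta/p^2\},\qquad 0<a\le\theta p\mu,\qquad \rho_1=\mu r^{-5},$$
where $r$ comes from one of two slow domains.

- **Simplex.** $\mathcal Z=\mathcal S_r$, with $r$ divisible by 6. Split $\{1,\dots,r\}$ into groups $I_+$ and $I_-$ of sizes $5r/6$ and $r/6$, and write $\bar z_\pm$ for the group means. Let $\sigma_0=0$, $\sigma_j=\frac16$ on $I_+$, and $\sigma_j=-\frac56$ on $I_-$. Set
$$\hat z=(0,\tfrac1r,\dots,\tfrac1r),\qquad z^*=\hat z-\rho_1\sigma,\qquad \rho(z)=\bar z_+-\bar z_-+\rho_1.$$
- **Square.** $\mathcal Z=[0,1]^2$, with $r=1$. Set $\hat z=(0,\frac56)$, $z^*=(0,\frac56-\rho_1)$ and $\rho(z)=z_1-z_1^*$.

In both cases $\rho(z^*)=0$ and $\rho(\hat z)=\rho_1$. The coordinate $z_0$ serves only to steer the algorithm from a vertex to $\hat z$.

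**Lemma 1** (Initial phase). *There is a quadratic $\varphi$, with Hessian eigenvalues in $[\frac14,3]$ and $|\varphi|=O(1)$ on $\mathcal Z$, such that:*

*a) $\varphi(z)=\frac12\|z-z^*\|^2$ when $z_0=0$.*

*b) $\partial_0\varphi(z)>0$ when $z\in\mathcal Z$, $z_0=0$ and $\|z-\hat z\|_\infty\le3\rho_1$.*

*c) From a suitable vertex, AFW-2 applied to $\varphi$ reaches $\hat z$. Every earlier iterate has $z_0>0$ and $|\rho(z)|\le13z_0$. On the simplex it also has $\|\nabla\varphi(z)\|_\infty\le3z_0$.*

The proof is in Appendix A. Now let $\delta=1/p$ and $\tau_i=(2i-1-p)/p$ for $i=1,\dots,p$. The $\tau_i$ lie in $(-1,1)$, sum to zero, and are spaced $2/p$ apart. Define
$$M=\begin{pmatrix}4&-10&0\\-10&40&-28\\0&-28&57\end{pmatrix},\qquad b=\begin{pmatrix}-2\cdot\mathbf 1\\70\cdot\mathbf 1+\tau\\(1+57\delta)\mathbf 1\end{pmatrix},\qquad \ell(z)=\frac{a\rho(z)}{36p},$$
$$f(z,q)=a\varphi(z)+\tfrac12q^\top(M\otimes I_p)q+\ell(z)\,b^\top q+\frac{100a}p\,z_0\mathbf 1^\top q.\tag{2}$$

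The leading minors of $M$ are $4$, $60$ and $284$, so $M$ is positive definite. The $(z,q)$ block of the Hessian has norm $O(a)$, and $a\le\theta^2$. Hence the Hessian eigenvalues lie in $[\Omega(a),O(1)]$.

At $(z^*,0)$ the gradient vanishes except for $\partial_0f>0$, so this point is the minimizer. Its cardinality is $r$ for the simplex and 2 for the square.

At the iterates of Lemma 1c that precede $\hat z$, with $q=0$, every fast derivative is at least $50az_0/p>0$. Thus AFW-2 applied to $f$ keeps $q=0$ and reaches $(\hat z,0)$.

### 3.2 One Period of AFW-2

On the simplex, define
$$\omega_j=z_j-\bar z_++\rho(z)/12\quad(j\in I_+),\qquad \omega_j=\bar z_--z_j+\rho(z)/12\quad(j\in I_-).$$
Call $(z,q)$ *regular* if $q=0$, $z_0=0$ and $0<\rho(z)\le\rho_1$. On the simplex we also require $\min\omega_j\ge(1-\mu)\max\omega_j$ within each group. The point $(\hat z,0)$ is regular.

**Lemma 2** (One period). *From a regular point, AFW-2 takes three FW steps and then at least $p/30$ drop steps, and arrives at another regular point. Over this period $\rho$ is multiplied by at least $1-O(a/(pr))$.*

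*Proof.* Write $\rho$ and $\ell$ for the values at the start of the period. Note that $a\rho=36p\ell$ and $\ell\le\theta\mu\rho/36$.

**Coordinates.** Represent the iterate as $x=(Z,Q)/\Lambda$, starting with $\Lambda=1$. An FW step of *length* $\lambda$ adds $\lambda v^+$ to $(Z,Q)$ and $\lambda$ to $\Lambda$. An away step subtracts $\lambda v^-$ and $\lambda$. This only reparametrizes the line search. Put
$$g=\Lambda\nabla f(x),\qquad \Gamma=(M\otimes I_p)Q/\ell+b.$$
The following estimates hold while $z_0=0$ and the total length used is at most $20\ell$. The period will use less than $19\ell$.

On the simplex, each group of $\omega$ has mean $\rho/12$. Regularity therefore gives $Z_j-\Lambda z_j^*=\rho(\sigma_j+O(\mu))$ initially, and steps of total length $O(\ell)$ preserve this estimate. Moreover $b^\top Q=O(p\ell)$ and $\partial_j\ell=O(a/p)$. Hence
$$g_j=36p\ell\,(\sigma_j+O(\mu))\quad(1\le j\le r),\qquad g_i=\ell\,(\Gamma_i+O(\mu))\quad(i\text{ fast}).\tag{3}$$
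Lemma 1b gives $g_0>0$, so $z_0$ stays zero. Within a group, $g_j-aZ_j$ is constant. Thus the FW oracle selects a smallest entry of $Z$ in $I_-$, and the away oracle selects a largest entry in $I_+$.

We also have $\sigma^\top z=O(r\rho_1)=O(\mu)$, and the fast part of $\langle g,x\rangle$ is $O(p\ell^2)=O(\mu p\ell)$. Let $E^\pm$ be the set of fast coordinates equal to 1 in $v^\pm$. Then, also as $x$ moves along a step,
$$\frac{\langle g,x-v^+\rangle}{p\ell}=30-\frac1p\sum_{i\in E^+}\Gamma_i+O(\mu),\qquad \frac{\langle g,v^--x\rangle}{p\ell}=6+\frac1p\sum_{i\in E^-}\Gamma_i+O(\mu).\tag{4}$$
Up to ties, $E^+$ consists of the fast coordinates with $g_i<0$, and $E^-$ of the nonzero ones with $g_i>0$. A line search continues until its expression in (4) vanishes or a constraint blocks it.

On the square, $g_1=36p\ell(1+O(\mu))$ and $z_1=\frac56+O(\mu)$. The slow parts of $v^+$ and $v^-$ are $(0,0)$ and $(0,1)$. So (4) and the fast estimate in (3) hold there too.

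**The steps.** The table describes the period. Heights are in units of $\ell$, slopes are in units of $p\ell$, and entries are correct up to $O(1/p)$.

| Row | Heights $(w,y,u)$ | $\Gamma$ on the three blocks | FW slope | Away slope | Action |
|---|---|---|---|---|---|
| 1 | $(0,0,0)$ | $(-2,\ 70+\tau_i,\ 1)$ | 32 | 6 | raise $w$ |
| 2 | $(8,0,0)$ | $(30,\ -10+\tau_i,\ 1)$ | 40 | 36 | raise $y$ |
| 3 | $(8,1,0)$ | $(20,\ 30+\tau_i,\ -27)$ | 57 | 56 | raise $u$ |
| 4 | $(8,1,1)$ | $(20,\ 2+\tau_i,\ 30)$ | 30 | 58 | lower all blocks |
| 5 | $(w,0,0)$, $6.9\le w\le7$ | $(4w-2,\ 70-10w+\tau_i,\ 1)$ | $\le30.25$ | $\ge31.6$ | lower $w$ and some $y_i$ |
| 6 | $(6.9,0,0)$ | $(25.6,\ 1+\tau_i,\ 1)$ | 30 | 31.6 | lower $w$ |

In rows 1–3 the FW slopes are $32$, $40$ and $57-57\delta$, each up to $O(\mu)$. They decrease with length at rates $4$, $40$ and $57$. The three lengths are therefore $8$, $1$ and $1-\delta$, each up to $O(\mu)$.

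In row 4, the block $u$ reaches zero first. The slope there is still $33+O(1/p)$, so this is a drop step. All the $y_i$ are left at one common height $\delta'=\delta+O(\mu)\in[\delta/2,2\delta]$.

Row 5 repeats while some $y_i$ is positive. Among these survivors, $g_i$ increases strictly with $i$, so the oracle selects those with the largest indices. We claim that it always selects at least one, and that the step has length exactly $\delta'$.

The first time, it selects $y_p$. Any step that selects a survivor is blocked at length $\delta'$, since its slope changes by only $O(1/p)$. Such a step lowers $w$ by $\delta'$, which raises $\Gamma_i$ by $10\delta'\ge5/p$ for every remaining survivor. This exceeds the spacing $2/p$ plus the errors in (3), which are $O(\theta/p)$. So the next survivor is selected at the next step, proving the claim.

The last survivor $y_1$ is selected when $w=6.9+O(1/p)$. Row 5 therefore repeats at least $(0.1-O(1/p))/(2\delta)\ge p/30$ times.

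In row 6 the slope at $w=0$ is $4+O(\mu)>0$. This is again a drop step, and it ends with $q=0$ exactly.

**The slow variable.** The FW lengths total $(10+O(1/p))\ell$, and the away lengths total $(8+O(1/p))\ell$. Denote final values by primes. Then $1\le\Lambda'\le1+3\ell$.

On the simplex, the mean of $Z$ falls by $(9.6+O(1/p))\ell/r$ on $I_+$ and rises by $(60+O(1/p))\ell/r$ on $I_-$. Since $r\rho_1\le\mu$,
$$\rho-\Lambda'\rho'=(69.6+O(1/p))\,\ell/r.$$
On the square, the same lengths give $\rho-\Lambda'\rho'=(8+2z_1^*+O(1/p))\ell$. As $\ell=a\rho/(36p)$ and $\rho\le1/r$, both cases yield $(1-O(a/(pr)))\rho\le\rho'<\rho$.

It remains to check the condition on $\omega$. Within each group, $\Lambda'\omega'$ arises from $\omega$ by two operations.

1. A currently largest entry is lowered repeatedly, by a total of at most $11\ell\le\mu\rho/12\le\mu\max\omega$. All entries stay between $(1-\mu)\max\omega$ and $\max\omega$.
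2. A common constant is added. It is positive because $69.6/12<9.6$.

Both operations preserve the ratio condition. ∎

**Remark 1.** The proof gives three margins that we use later.

- At the FW steps, every fast derivative has magnitude at least $0.9\ell$.
- At the drop steps, the away slope exceeds the FW slope by at least $p\ell$.
- If $\mu=\theta/p^2$, every nonzero fast coordinate has a derivative of magnitude at least $\ell/(2p)$ at every iterate.

For the last item, after $j$ repetitions of row 5 a survivor has $\Gamma_i=\tau_i+(30+10j)/p+O(p\mu)$. The main term is an odd multiple of $1/p$.

### 3.3 Tight Rates on SLPs and the Cube

**Theorem 1.** *Let $\kappa,k\ge C$ and $s\ge6$. There are quadratics with condition number at most $\kappa$ that give:*

*a) a $\kappa k^2s$-slow instance on $\mathcal S_s\times[0,1]^k$, with an optimum of cardinality at most $s$;*

*b) a $\kappa k^2$-slow instance on $[0,1]^k$, with an optimum of cardinality 2.*

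*Proof.* Use (2) with $\mu=\theta/p$, $a=\Theta(1/\kappa)$ and $p=\Theta(k)$. For a), take the simplex with $r=6\lfloor s/6\rfloor$. For b), take the square. Give each unused coordinate the objective $\frac12x_i^2+Lx_i$, with $L$ large enough that it stays zero.

We have $h_1=O(a)$. At a regular point the gap is $\frac a2\|z-z^*\|^2\ge a\rho^2/4$. At most $1+30t/p$ periods begin by time $t$, and $h_t$ is nonincreasing. Lemma 2 gives
$$h_t\ge\Omega(a\rho_1^2)\exp\big(-O(at/(p^2r))\big).$$
Since $\rho_1^{-1}$ is polynomial in the dimension, the claims follow. ∎

For $s\le k$, instance a) has $n=\Theta(k)$, $D^2=k+2$ and $H_s=s$. It attains the bound $n\kappa H_sD^2$ of [1, Theorem 3].

For $s=k$, AFW-2 needs $\Omega(\kappa n^3\log\frac1\epsilon)$ iterations, while AFW-1 needs $O(\kappa n^2\log\frac1\epsilon)$. The active-set away-step method needs $O(\kappa D^2\,\mathrm{Pw}^{-2}\log\frac1\epsilon)$ iterations [5], where Pw is the pyramidal width. On this product $\mathrm{Pw}^{-2}\le n$ [11, Theorem 3.1 and Example 6.1], so that method also needs only $O(\kappa n^2\log\frac1\epsilon)$.

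The matching upper bounds combine known ingredients. The count of drop steps extends the one for $\mathcal P_k$ in [1], and the removal of $s$ on the cube was observed in [8].

**Theorem 2.** *On an SLP, if $x^*$ has cardinality at most $s$, then AFW-2 reaches $h_t\le\epsilon h_1$ in $O(\kappa sD^4\log\frac1\epsilon)$ iterations for $\epsilon\le\frac12$. On $[0,1]^n$, $O(\kappa n^2\log\frac1\epsilon)$ iterations suffice.*

*Proof.* On SLPs, [1, Lemma 1 and Example 1] give $G(x_t)^2\ge\alpha h_t/(2s)$. On the cube this holds with $s=1$, because $\langle\nabla f(x),x-x^*\rangle\le G(x)\|x-x^*\|_\infty$.

By Property 1, an unclamped step gains at least $h_t/(16\kappa sD^2)$, and a clamped FW step gains at least $h_t/(2\sqrt\kappa)$.

An FW step creates at most $D^2$ fractional coordinates, since $v^+$ differs from every vertex of $F(x_t)$ in each of them. Away steps create none, and a drop step removes at least one. The start is a vertex, so there are at most $D^2$ drop steps per FW step overall. ∎

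### 3.4 A Faster Rate on the $k$-Simplex

**Theorem 3.** *On $\mathcal P_k$, if $x^*$ has cardinality at most $s$, then AFW-2 reaches $h_t\le\epsilon h_1$ in $O(\kappa k(k+s)\log\frac1\epsilon)$ iterations for $\epsilon\le\frac12$.*

For $x\in\mathcal P_k$, define
$$j_1(x)=k-\#\{i:x_i=1\},\qquad j_0(x)=n-k-\#\{i:x_i=0\},\qquad m(x)=\min\{j_0(x),j_1(x)\}.$$
Thus $j_1$ and $j_0$ are the sums of $x_i$ and of $1-x_i$ over the fractional coordinates. Any difference $d$ of two points of $F(x)$ satisfies $\|d\|^2\le\|d\|_1\le2m(x)$.

For an index set $T$, write $x(T)=\sum_{i\in T}x_i$. Let $U$ be the set of ones of $x$ outside $T$, and $V$ the set of zeros of $x$ inside $T$. The maximum of $v(T)$ over $F(x)$ is $\min\{|T|-|V|,k-|U|\}$. Its minimum over $\mathcal P_k$ is $\max\{0,k-|T^c|\}$. Their difference is
$$N_T(x)=\min\{|T|-|V|,\ \ |T^c|-|U|,\ \ k-|U|,\ \ n-k-|V|\}.\tag{5}$$

**Lemma 3.** *For every $x\in\mathcal P_k$ and every $T$,*
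$$(x-x^*)(T)\le\sqrt{\min\{|T|-|V|,\ |T^c|-|U|,\ 3sN_T(x)\}}\;\|x-x^*\|.$$

The proof is in Appendix A. The key step is the next lemma: unless $m$ doubles from one FW step to the next, the gap falls substantially.

**Lemma 4.** *Let $t<t'$ be consecutive FW steps, and let $W=k+s$. Then $m(x_{t'+1})>2m(x_{t+1})$, or $h_t-h_{t'+1}\ge10^{-4}h_t/(\kappa W)$.*

*Proof.* Suppose both conclusions fail. Write $x=x_t$, $x'=x_{t+1}$, $m=m(x')$, $h=h_t$, $g=\nabla f(x)$, $G=G(x)$ and $\Delta=h_t-h_{t'+1}>0$. Let $\eta$ and $S$ be the size and slope of step $t$.

By (1), $\eta S\le2\cdot10^{-4}h$, and both FW steps have size below $\frac14$. In particular neither is clamped. Property 1 then gives
$$\eta\ge\bar\eta:=\frac G{4\beta m},\qquad G^2\le16\beta m\Delta.\tag{6}$$
Call $y\in\{x_{t+1},\dots,x_{t'}\}$ *early* if the away steps from $x'$ to $y$ have total size below $\bar\eta$. We show that $G(y)$ is large at every early $y$.

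A coordinate made fractional by step $t$ is at distance $\eta$ from its old value in $x'$. At $y$ it is still fractional, and within $\frac12$ of that value. Hence $j_e(y)\ge\frac12(j_e(x')-j_e(x))$ for $e=0,1$, and so
$$j_e(x)+j_e(y)\ge m/2.\tag{7}$$

Fix $T$, and put $N=N_T(x)$ and $N'=N_T(y)$. We claim that
$$\min\{(x-x^*)(T),\ (y-x^*)(T)\}\le\sqrt{12WNN'/m}\,\sqrt{2h/\alpha}.\tag{8}$$
Both points are within $\sqrt{2h/\alpha}$ of $x^*$, and we apply Lemma 3 at one of them. The claim is immediate if $NN'=0$. Otherwise there are three cases.

- One of $N,N'$ equals the first or second term of (5). That term is at most $NN'$.
- One equals the third term and the other the fourth, say $N=k-|U_x|$ and $N'=n-k-|V_y|$. Then $|T|-|V_y|\le N+N'\le2NN'$. The other order is symmetric.
- Both equal the third term, or both the fourth. Then (7) gives $\max\{N,N'\}\ge m/4$, so $3s\min\{N,N'\}\le12sNN'/m$.

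Since $m\le W$ and $s\le W$, this proves (8).

Now take the level sets $T_\lambda=\{i:g_i>\lambda\}$. If $\mathbf 1^\top d=0$, then $\langle g,d\rangle=\int d(T_\lambda)\,d\lambda$. The oracles work by sorting $g$, so they optimize all levels simultaneously. Consequently
$$\int N_{T_\lambda}(x)\,d\lambda=G,\qquad \int N_{T_\lambda}(y)\,d\lambda=\tilde G:=\max_{v\in F(y)}\langle g,v-v_t^+\rangle.$$

Levels with $N_{T_\lambda}(x)=0$ contribute nonpositively to $\langle g,x-x^*\rangle$. The remaining levels have measure at most $G$. On them, $(x-x^*)(T_\lambda)$ exceeds the left side of (8) by at most $(x-x')(T_\lambda)+\bar\eta m$. The first of these two terms is nonnegative and integrates to $\eta S$. By Cauchy–Schwarz,
$$h\le\langle g,x-x^*\rangle\le\sqrt{\frac{24Wh}{\alpha m}\,G\tilde G}+\eta S+\bar\eta mG.$$
By (6), $\bar\eta mG\le4m\Delta$, so the last two terms total at most $h/2$. Therefore
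$$G\tilde G\ge\frac{\alpha hm}{96W}\ge104\,\beta m\Delta.\tag{9}$$

Next we replace $g$ by $\nabla f(y)$. Convexity and smoothness give [12, Theorem 2.1.5]
$$\|g-\nabla f(x')\|^2\le2\beta\big(f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\big)\le2\beta\Delta,$$
because the inner product vanishes after the line search. Also $\|\nabla f(x')-\nabla f(y)\|\le\beta\bar\eta\sqrt{2m}\le\sqrt{2\beta\Delta}$. Since $F(y)$ and $v_t^+$ both lie in $F(x')$, we obtain $\tilde G\le G(y)+4\sqrt{\beta m\Delta}$. Together with (6) and (9), this gives
$$G(y)\ge\underline G:=64\beta m\Delta/G\ge4G.$$

Suppose the away steps between $t$ and $t'$ have total size at least $\bar\eta$. By (1), a step of size $\eta_y$ from an early $y$ gains at least $\frac14\underline G\min\{\eta_y,\bar\eta\}$. These gains total at least $\frac14\underline G\bar\eta=4\Delta$, a contradiction.

Otherwise $x_{t'}$ is early. Its FW direction has squared norm at most $2m(x_{t'+1})\le4m$. Step $t'$ then gains at least $\underline G^2/(32\beta m)\ge8\Delta$, again a contradiction. ∎

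*Proof of Theorem 3.* Consider the steps that end with a gap above $\epsilon h_1$. Split their FW steps into maximal chains in which the value of $m$ after each step is more than twice its value after the preceding one.

Lemma 4 applies to the window of steps at each break between chains, and every step lies in at most two windows. So there are $O(\kappa W\log\frac1\epsilon)$ chains.

Within a chain, the values of $m$ sum to at most $2k$. The chain has at most $k+1$ FW steps and creates at most $4k$ fractional coordinates. This bounds the numbers of FW steps and drop steps by $O(\kappa kW\log\frac1\epsilon)$. There are $O(\kappa ks\log\frac1\epsilon)$ unclamped away steps, as in Theorem 2. ∎

**Theorem 4.** *Let $k,\kappa\ge C$, $s\ge2$ and $n\ge2k$. On $\mathcal P_k\subset\mathbb R^n$ there is a $\kappa k^2$-slow quadratic instance with condition number at most $\kappa$ and cardinality at most $s$. If also $\kappa\ge Ck^2$ and $n\ge k(s+1)$, there is such an instance that is $\kappa k(k+s)$-slow.*

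*Proof.* Embed $[0,1]^k$ in $\mathcal P_k\subset\mathbb R^{2k}$ by $x\mapsto(x,\mathbf 1-x)$. Extend the objective of Theorem 1b to
$$\tilde f(x,x')=f\big(\tfrac12(x-x'+\mathbf 1)\big)+\tfrac12\|x+x'-\mathbf 1\|^2.\tag{10}$$
The minimizer is the image of $x^*$, and the Hessian eigenvalues remain in $[\Omega(a),O(1)]$. At embedded points the gradient is $\frac12(\nabla f,-\nabla f)$, so both slopes are unchanged.

In our runs, no cube derivative vanishes at an FW step. At an away step, at most one fractional cube coordinate has a zero derivative. The vertex used thus has exactly one 1 in each pair, and the run is the image of a run on the cube. Extra coordinates are frozen at zero as before. This proves the first claim. The second is proved in Appendix A. ∎

## 4 Application to Kernel Binary SVM

The reduced convex hull formulation in [1] minimizes $\frac12x^\top Qx$ over $\mathcal P_K\times\mathcal P_K$, where $Q$ is the signed kernel matrix. The cost bound for AFW-2 given there rests on $O(\kappa(\#\mathrm{SV})^3\log\frac1\epsilon)$ iterations. Here $\kappa$ is the condition number of $Q$, and $\#\mathrm{SV}$ is the number of nonzeros of the optimum. Theorem 3 might suggest a quadratic dependence on $\#\mathrm{SV}$, but the second factor rules this out.

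**Theorem 5.** *Let $K,\kappa\ge C$, with $K$ divisible by 6. There is a dataset with $4K$ examples and $3K-1$ support vectors whose kernel matrix has condition number at most $\kappa$, and which, with a suitable starting vertex, is $\kappa K^3$-slow.*

*Proof.* Take (2) on the simplex with $r=K=3p$, $\mu=\theta/p$ and $a=\Theta(1/\kappa)$. Replace the cube by $\mathcal P_K\subset\mathbb R^{2K}$ as in (10).

Replace the simplex by $\mathcal P_K\subset\mathbb R^{2K}$ by appending $K-1$ coordinates. Each starts at 1 and has objective $\frac a2(x_i-2)^2$. Their derivative $-a$ is below every simplex derivative, both along the run and at the optimum, so they remain at 1. The run is unchanged, and the optimum has $3K-1$ nonzeros.

It remains to make the objective homogeneous. Let $H$ be its Hessian, and let $x^\circ=(x^\circ_{(1)},x^\circ_{(2)})$ be its minimizer on the affine hull of the domain. The gradient at $x^*$ has norm $O(a\sqrt K)$ and $H\succeq\Omega(a)I$, so $\|x^\circ\|=O(\sqrt K)$. Define
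$$\Pi x=\tfrac1K\big((\mathbf 1^\top x_{(1)})\,x^\circ_{(1)},\ (\mathbf 1^\top x_{(2)})\,x^\circ_{(2)}\big),\qquad Q=(I-\Pi)^\top H(I-\Pi)+\Pi^\top\Pi.$$
Then $\|\Pi\|=O(1)$, and the eigenvalues of $Q$ lie in $[\Omega(a),O(1)]$. On the domain $\Pi x=x^\circ$, so $\frac12x^\top Qx$ differs from the objective by a constant and gives the same run. Finally, take as examples the columns of $Q^{1/2}$ multiplied by their labels, with the linear kernel. ∎

## 5 Future Work

Our instances violate strict complementarity and involve large constants, so they do not describe typical performance. We have not proved the lower bound $\kappa ks$ on $\mathcal P_k$ for $\kappa\ll k^2$, nor determined the rate on $\{x\in[0,1]^n:\mathbf 1^\top x\le k\}$. It also remains open whether the full factor $n$ can occur on general polytopes with $D^2H_s\ll n$.

## A Proofs

*Proof of Lemma 1.* **Square.** Let
$$\varphi(z)=\tfrac12(z_1-z_1^*)^2+z_0z_1+\tfrac A2z_0^2-Bz_0.$$
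First take $\rho_1=0$, $A=\frac{39}{20}$ and $B=\frac{49}{60}$. The run is as follows.

| Iterate | Gradient | FW slope | Away slope | Step |
|---|---|---|---|---|
| $(1,1)$ | $(\frac{32}{15},\frac76)$ | $\frac{33}{10}$ | $0$ | toward $(0,0)$ |
| $(\frac13,\frac13)$ | $(\frac16,-\frac16)$ | $\frac16$ | $\frac16$ | toward $(0,1)$ |
| $(\frac1{13},\frac{11}{13})$ | $(\frac7{39},\frac7{78})$ | $\frac7{78}$ | $\frac7{39}$ | away from $(1,1)$ |

The last step is clamped at $\hat z$, where the gradient is $(\frac1{60},0)$.

For $\rho_1>0$, the first two line searches end at the same points provided $A/3-B$ and $A/13-B$ take prescribed values. This is arranged by changing $A$ and $B$ by $O(\rho_1)$. The slopes in the second row stay equal, because the derivatives there sum to zero, so Algorithm 1 still takes the FW step. All other comparisons are strict and persist. The remaining claims follow by inspection.

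**Simplex.** Let
$$\varphi(z)=\tfrac12\|z-z^*\|^2+z_0\Big(\gamma\sum_{j=1}^rjz_j-\frac1r+\rho_1\sum_{j=0}^rc_jz_j\Big),\qquad \gamma=\frac2{r^2}.$$
Here $c_0=\sigma_1$, $c_1=0$, and for $t\ge2$,
$$(t-1)c_t=(t+1)\sum_{j\le t}\sigma_j-(t+1)^2\sigma_t+2\sum_{j<t}c_j.\tag{11}$$
Equation (11) also holds for $t=1$. Induction gives $|c_t|\le15t^2$ for $t\ge1$. The terms involving $\rho_1$ therefore change each derivative by $O(\mu r^{-3})$ and the Hessian by $O(\mu)$. The eigenvalue bounds follow from $\gamma(\sum_jj^2)^{1/2}\le0.6$.

As in the classical FW example [9], the iterates will be the uniform distributions $z^{(t)}$ on $\{0,\dots,t\}$. When $\rho_1=0$, the vector $(t+1)(\nabla\varphi(z^{(t)})+\frac1r\mathbf 1)$ has entries
$$1+\gamma t(t+1)/2\quad(j=0),\qquad 1+\gamma j\quad(1\le j\le t),\qquad \gamma j\quad(j>t).$$
Its mean over $\{0,\dots,t\}$ is $1+\gamma t$, which equals its $t$-th entry. Hence the line search from $z^{(t-1)}$ toward $e_t$ ends at $z^{(t)}$. Equation (11) says precisely that the terms involving $\rho_1$ preserve this equality.

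In this scaling, for $t<r$ the FW vertex is $e_{t+1}$, with slope $1-\gamma$. The away slope is $\gamma t(t-1)/2\le1-3/r+\gamma$, which is smaller. At $t=r$, the FW slope is $\gamma(r-1)$, and the away vertex $e_0$ has the larger slope $\gamma r(r-1)/2$. That step is clamped at $\hat z$, where $\nabla\varphi=r^{-2}e_0$.

Before scaling, all these comparisons have margin at least $r^{-3}$, so they persist for $\rho_1=\mu r^{-5}$. The displayed entries give c). For b), $\partial_0\varphi=r^{-2}+O(r^2\rho_1)>0$. ∎

*Proof of Lemma 3.* We have $(x-x^*)(T)\le(x-x^*)(T\setminus V)$, and also $(x-x^*)(T)=(x^*-x)(T^c)\le(x^*-x)(T^c\setminus U)$. Cauchy–Schwarz gives the first two bounds.

Let $N=N_T(x)$. If $N=0$, then $x(T)$ is minimal and there is nothing to prove. If $N$ equals one of the first two terms of (5), we are done. The symmetry $(x,x^*,k,T)\mapsto(\mathbf 1-x,\mathbf 1-x^*,n-k,T^c)$ exchanges the last two terms, so assume $N=k-|U|\ge1$.

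Write $x^*=\sum_{l=1}^s\pi_lv_l$ as a convex combination of vertices. Let $o_l$ count the zeros of $v_l$ in $U$, and put $B=T^c\setminus U$. Then $v_l(B)\le N+o_l$. Let $B_0$ be the union of the supports in $B$ of the $v_l$ with $o_l\le N$, so that $|B_0|\le2sN$. Since $(x^*-x)(U)=-\sum_l\pi_lo_l$,
$$(x^*-x)(T^c)\le(x^*-x)(B_0)+N\sum_{l:\,o_l>N}\pi_l.$$
We bound the last sum as in [8, Lemma 1]. The vector $(x-x^*)_U=\sum_l\pi_l(\mathbf 1-v_l)_U$ is a sum of nonnegative vectors, so $\|(x-x^*)_U\|^2\ge\sum_l\pi_l^2o_l$. The right side above is thus at most
$$\sqrt{2sN}\,\|(x-x^*)_{B_0}\|+\sqrt{sN}\,\|(x-x^*)_U\|\le\sqrt{3sN}\,\|x-x^*\|.\qquad∎$$

*Proof of Theorem 4, second claim.* By the first claim, it suffices to give a $\kappa ks$-slow instance for $s\ge6$. Take (2) on the simplex with
$$r=6\lfloor s/6\rfloor,\qquad p=2\lfloor k/2006\rfloor,\qquad \mu=\theta/p^2,\qquad a=\Theta(k/\kappa).$$
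The condition $a\le\theta p\mu$ holds because $\kappa\ge Ck^2$. Let $J=k-3p\ge1000p$.

Embed the domain in $\mathcal P_k$ by making $J$ copies of each $z_j$ and replacing $q$ by $(q,\mathbf 1-q)$. This uses at most $k(s+1)$ coordinates, and any others are frozen at zero. Write $\zeta$ for the copies and $\bar\zeta\in\mathbb R^{r+1}$ for their averages. Use the objective
$$f\big(\bar\zeta,\tfrac12(q-q'+\mathbf 1)\big)+\frac a{2J}\|\zeta-\bar\zeta\otimes\mathbf 1\|^2+\tfrac12\|q+q'-\mathbf 1\|^2+\nu\,\mathbf 1^\top(q+q'-\mathbf 1),$$
where $\nu=6p\,\ell(\bar\zeta)/J$.

The last term couples $\zeta$ to $q+q'$ with norm $O(a/J)$. The Hessian eigenvalues therefore lie in $[\Omega(a/J),O(1)]$, and the condition number is $O(k/a)$.

At embedded points the objective equals $f$. Each copy of $z_j$ has derivative $\partial_jf/J$, and the pair for a fast coordinate $i$ has derivatives $\nu\pm\frac12\partial_if$. Hence the embedded $x^*$ is optimal. We check that the run is preserved.

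- **Initial phase.** The slow derivatives and $\nu$ have magnitude at most $3az_0/J$, whereas $\frac12\partial_if\ge25az_0/p$. Both oracles agree with those on the product.
- **Away oracle in a period.** By (3), the largest derivative among nonzero slow entries is $\nu(1+O(\mu))$. By Remark 1, each fractional pair has one member strictly above this value and one strictly below. The oracle selects the larger member of each such pair and $J$ maximal slow entries.
- **FW steps in a period.** The smallest slow derivative is $\chi=-5\nu(1+O(\mu))$, and $\nu\le0.007\ell$. By Remark 1, every pair has one member on each side of $\chi$. The oracle selects the smaller member of each pair and $J$ minimal slow entries.
- **Direction choice at drop steps.** For any gradient $g$, we have $\min_{v\in\mathcal P_k}\langle g,v\rangle\ge k\chi+\sum_i\min\{g_i-\chi,0\}$. So the FW slope exceeds its value on the product by at most $\nu-\chi\le7\nu$ per pair. The total is at most $0.15p\ell$, and by Remark 1 the away step is still chosen.

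A tie may split the $J$ selected slow entries among copies of different coordinates that have equal values. After the initial phase, the objective on the face $\bar\zeta_0=0$ is symmetric in all copies within $I_+$, and likewise within $I_-$. Lemma 1b keeps the run on this face, so we may relabel the tied entries.

The objective values are therefore those of a run on the product. By the proof of Theorem 1, that run is $p^2r/a$-slow, and $p^2r/a=\Theta(\kappa ks)$. ∎
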